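\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Tight Lower Bounds for the Total Variation Distance between Samples with Given Means and Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the smallest total variation distance between $n$ independent observations from two distributions with given means and a given common variance (covariance matrix), for every even $n$ and every dimension. A three-point pair is extremal up to a threshold, and a two-point pair is extremal beyond it. For odd $n$ and for unequal variances, we obtain the exact value in explicit ranges, which include the whole case $n=1$.
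\end{abstract}

\section{Introduction}
The total variation (TV) distance determines the least error probability of a test between two equally likely distributions. A lower bound in terms of means and variances therefore says how well two populations can be told apart, whatever their shapes. A test normally uses $n$ independent observations, and the relevant distance is then the one between the product measures $P^{\otimes n}$ and $Q^{\otimes n}$.

For one observation the problem is solved. Let $\kappa$ be the distance between the means divided by the sum of the standard deviations. Nishiyama~\cite{N22} proved the tight bound $\TV(P,Q)\geq\kappa^2/(1+\kappa^2)$. He observed that it is attained on three points, whereas the corresponding bounds for the Kullback--Leibler, $\chi^2$ and Hellinger divergences are attained on two. As a bound on the classification error, the inequality goes back to Chernoff~\cite{C71}, and Isii and Taga~\cite{IT78} solved the multivariate problem. Lasserre~\cite{L24} brought in higher moments through a hierarchy of semidefinite programs.

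For $n$ observations, the bound of~\cite{N22} applied to the sample mean gives $n\kappa^2/(1+n\kappa^2)$, and the tight Hellinger bound~\cite{N20} gives $1-(1+\kappa^2)^{-n/2}$. General estimates for product measures, which hold up to constant factors, are found in~\cite{K24,AKVZ26}. To our knowledge, the exact minimum has not been determined for any $n\geq2$.

This paper gives the exact minimum for equal variances and all even $n$. It equals
\begin{align}
\min\bigl\{1-(1+\kappa^2)^{-n},\ \Pr(|\mathsf t_n|\leq\sqrt n\,\kappa)\bigr\},\nonumber
\end{align}
where $\mathsf t_n$ has Student's distribution with $n$ degrees of freedom. The first term comes from the three-point pair and the second from the two-point pair. We also show that the first term is the minimum for every $n$ and arbitrary variances when $(n-1)\kappa^2/(1+\kappa^2)\leq1/40$, which contains the bound of~\cite{N22}. Both results extend to $\Reals^d$.

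\section{Main Results}
\subsection{Preliminaries}
\begin{definition}
Let $P$ and $Q$ be probability measures with densities $p$ and $q$ relative to a measure $\mu$. Their TV distance and their Vincze--Le Cam divergence are
\begin{align}
\TV(P,Q):=1-\int\min(p,q)\,\dif\mu,\qquad \Delta:=\frac12\int\frac{(p-q)^2}{p+q}\,\dif\mu.\nonumber
\end{align}
\end{definition}

\begin{definition}
As in~\cite{N22}, $\mathcal P[m_P,\sigma_P;m_Q,\sigma_Q]$ denotes the set of pairs $(P,Q)$ on $\Reals$ with means $m_P,m_Q$ and variances $\sigma_P^2,\sigma_Q^2$. We assume $a:=m_P-m_Q>0$ and $\sigma_P,\sigma_Q>0$, and put
\begin{align}
d_n^*:=\inf_{(P,Q)\in\mathcal P[m_P,\sigma_P;m_Q,\sigma_Q]}\TV(P^{\otimes n},Q^{\otimes n}),\nonumber
\end{align}
\begin{align}
\kappa:=\frac{a}{\sigma_P+\sigma_Q},\qquad \rho:=\frac{\kappa^2}{1+\kappa^2},\qquad \bar\rho:=\frac{a^2}{2(\sigma_P^2+\sigma_Q^2)+a^2}.\nonumber
\end{align}
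\end{definition}

\begin{definition}
For even $n$ and $r\in[0,1]$, let
\begin{align}
\beta_n(r):=\frac{\int_{\sqrt r}^1(1-x^2)^{n/2-1}\dif x}{\int_0^1(1-x^2)^{n/2-1}\dif x},\qquad M_n(r):=\max\{(1-r)^n,\beta_n(r)\}.\nonumber
\end{align}
\end{definition}
Both functions decrease in $r$. Since $\mathsf t_n/\sqrt{n+\mathsf t_n^2}$ has density proportional to $(1-x^2)^{n/2-1}$, we have $\beta_n(\rho)=\Pr(|\mathsf t_n|>\sqrt n\,\kappa)$.

\subsection{Lower bounds for $n$ observations}
Two pairs with the prescribed moments will be extremal. The \emph{three-point pair} of~\cite{N22} is $P=(1-\rho,\rho,0)$, $Q=(1-\rho,0,\rho)$ on
\begin{align}
\label{three}
x_1=m_P-\kappa\sigma_P=m_Q+\kappa\sigma_Q,\qquad x_2=m_P+\sigma_P/\kappa,\qquad x_3=m_Q-\sigma_Q/\kappa.
\end{align}
For $\sigma_P=\sigma_Q$, the \emph{two-point pair} is $P=\bigl(\frac{1+\sqrt\rho}2,\frac{1-\sqrt\rho}2\bigr)$, $Q=\bigl(\frac{1-\sqrt\rho}2,\frac{1+\sqrt\rho}2\bigr)$ on $\frac{m_P+m_Q}2\pm\frac a{2\sqrt\rho}$.

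\begin{theorem}\label{th}
\leavevmode
\begin{enumerate}[(a)]
\item If $\sigma_P=\sigma_Q$ and $n$ is even, then
\begin{align}
\label{main}
d_n^*=1-M_n(\rho)=\min\bigl\{1-(1+\kappa^2)^{-n},\ \Pr(|\mathsf t_n|\leq\sqrt n\,\kappa)\bigr\}.
\end{align}
The equation $(1-r)^n=\beta_n(r)$ has a unique root $\rho_n\in(0,1)$. The three-point pair attains $d_n^*$ for $\rho\leq\rho_n$, and the two-point pair attains it for $\rho\geq\rho_n$.
\item If $\sigma_P=\sigma_Q$ and $n\geq3$ is odd, then
\begin{align}
1-M_{n+1}(\rho)^{n/(n+1)}\leq d_n^*\leq 1-M_{n+1}(\rho).\nonumber
\end{align}
For $\rho\leq\rho_{n+1}$, the three-point pair attains the lower bound, so that $d_n^*=1-(1-\rho)^n$.
\item For arbitrary variances and any $n\geq1$ with $(n-1)\rho\leq1/40$, we have $d_n^*=1-(1-\rho)^n$, attained by the three-point pair.
\item For arbitrary variances and every even $n$,
\begin{align}
d_n^*\geq1-\max\Bigl\{\Bigl(\frac{1-\bar\rho}{1+\bar\rho}\Bigr)^{n/2},\ \beta_n(\bar\rho)\Bigr\}.\nonumber
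\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
The proof occupies Section~\ref{sec:proof}.
\end{proof}

\begin{remark}
For $n=1$ the condition in (c) always holds, and we recover the bound of~\cite{N22}. The first thresholds are $\rho_2=(3-\sqrt5)/2$ and $\rho_4\approx0.257$. For equal variances, if $n\to\infty$ and $n\kappa^2\to t$, then (a) and (b) give
\begin{align}
d_n^*\to\min\{1-e^{-t},\ 2\Phi(\sqrt t)-1\},\nonumber
\end{align}
where $\Phi$ is the standard normal distribution function. The two terms cross at $t\approx1.536$. Thus two Gaussians are asymptotically the hardest pair to distinguish above this value, and not below it. At $t=1$ the limit is $0.632$, while the sample-mean and Hellinger bounds give $0.5$ and $0.393$.
\end{remark}

\begin{remark}
We do not determine $d_n^*$ for odd $n$, or for unequal variances, outside the ranges in (b) and (c). Other extremal pairs occur there. For $n=3$, the pair $P=(0.9,0.06,0.04)$, $Q=(0.04,0.06,0.9)$ on $\{1,0,-1\}$ has $1-\TV(P^{\otimes3},Q^{\otimes3})\approx0.0234$. The two-point and three-point pairs with the same moments give $0.0184$ and $0.0097$.
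\end{remark}

The exact values carry over to $\Reals^d$. The reduction is the familiar one for a single observation~\cite{IT78,MO60}.
\begin{proposition}
Consider pairs on $\Reals^d$ with given means, $\bm a:=\bm m_P-\bm m_Q\neq\bm0$, and given positive definite covariance matrices $\Sigma_P,\Sigma_Q$. Items (a)--(c) of Theorem~\ref{th} give the same values and bounds for the infimum, with the condition $\Sigma_P=\Sigma_Q$ in place of $\sigma_P=\sigma_Q$, and with
\begin{align}
\kappa:=\max_{\bm u\neq\bm0}\frac{\bm u^T\bm a}{\sqrt{\bm u^T\Sigma_P\bm u}+\sqrt{\bm u^T\Sigma_Q\bm u}}.\nonumber
\end{align}
For a common covariance matrix $\Sigma$, this is $\kappa=\frac12\sqrt{\bm a^T\Sigma^{-1}\bm a}$.
\end{proposition}
\begin{proof}
Projecting every observation on a maximizing $\bm u$ cannot increase the TV distance. This gives the lower bounds.

By comparison of support functions, $\bm a$ lies in the sum of the ellipsoids $\{\bm y^T\Sigma_P^{-1}\bm y\leq\kappa^2\}$ and $\{\bm y^T\Sigma_Q^{-1}\bm y\leq\kappa^2\}$. Hence there is a point $\bm x_1=\bm m_P+\bm y_P=\bm m_Q+\bm y_Q$ with $\bm y_P$ and $\bm y_Q$ in the respective ellipsoids. Let
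\begin{align}
P=(1-\rho)\delta_{\bm x_1}+\rho\,\mathcal N\bigl(\bm m_P-\kappa^{-2}\bm y_P,\ \rho^{-1}(\Sigma_P-\kappa^{-2}\bm y_P\bm y_P^T)\bigr),\nonumber
\end{align}
and define $Q$ in the same way. This pair has the prescribed moments, and its common atom gives $\TV(P^{\otimes n},Q^{\otimes n})\leq1-(1-\rho)^n$.

For a common $\Sigma$, place the two-point pair on $\frac12(\bm m_P+\bm m_Q)\pm\bm a/(2\sqrt\rho)$ and add independent $\mathcal N(\bm0,\Sigma-\bm a\bm a^T/(4\kappa^2))$ noise. This produces the prescribed moments and does not increase the TV distance.
\end{proof}

\section{Proof of Theorem~\ref{th}}\label{sec:proof}
\subsection{Proofs of Lemmas}
The plan for (a) is as follows. We bound $1-\TV(P^{\otimes n},Q^{\otimes n})$ by an integral involving a concave function $g$ that does not depend on $n$. We then show that $g$ lies below a line from an explicit one-parameter family, and that the integral is largest at an end of the family. The two ends correspond to the two extremal pairs.

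Fix $P\neq Q$, and let
\begin{align}
\dif\lambda:=\sqrt{pq}\,\dif\mu,\qquad b:=\int\dif\lambda<1,\qquad h:=\tfrac12\log\frac pq,\qquad\phi(t):=\int e^{ith}\dif\lambda.\nonumber
\end{align}
Let $C$ be a standard Cauchy variable, let $U$ be uniform on $(0,\pi)$, and put $\|\phi\|_n:=(\Ex|\phi(C)|^n)^{1/n}$. Subscripts on a function indicate the coordinate at which it is evaluated. Unmarked double integrals are taken with respect to $\lambda\otimes\lambda$. Define
\begin{align}
\Pi:=\frac{P\otimes Q+Q\otimes P}2,\qquad S:=\frac{2\sqrt{p_1q_1p_2q_2}}{p_1q_2+q_1p_2},\qquad\Theta:=\frac{p_1q_2-q_1p_2}{p_1q_2+q_1p_2}.\nonumber
\end{align}
Then $\Theta^2=1-S^2$ and $\dif(\lambda\otimes\lambda)=S\,\dif\Pi$, and $S=\sech(h_1-h_2)$ wherever $S>0$. For $-1<x<1$, let
\begin{align}
F(x):=\iint\frac{S+x}{1+Sx}=1-\int\frac{\Theta^2}{1+Sx}\,\dif\Pi,\qquad g(x):=\frac1{1-F(x)}.\nonumber
\end{align}
The Cauchy--Schwarz inequality gives
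\begin{align}
\label{var}
g(x)=\min\Bigl\{\int V^2(1+Sx)\,\dif\Pi\ :\ \int V\Theta\,\dif\Pi=1\Bigr\},
\end{align}
so $g$ is positive, concave and nondecreasing. Finally, for $0\leq B\leq A-1$ and an integer $m\geq1$, let
\begin{align}
\Psi_m(A,B):=\Ex\Bigl(1-\frac1{A+B\cos U}\Bigr)^m.\nonumber
\end{align}

The first lemma combines two classical devices. One is a Fourier bound of the kind used for concentration functions (see~\cite{MR07}). The other is the extremality of comonotone sums~\cite{MN79}.

\begin{lemma}\label{lem:fourier}
For every $n$,
\begin{align}
\label{fourier}
1-\TV(P^{\otimes n},Q^{\otimes n})=\Ex\,\phi(C)^n\leq\|\phi\|_n^n.
\end{align}
If $g(x)\leq A+Bx$ on $(-1,1)$ with $0\leq B\leq A-1$, then $\|\phi\|_{2m}^{2m}\leq\Psi_m(A,B)$. Moreover, for $0<r<1$, the two-point pair with parameter $r$ in place of $\rho$ satisfies
\begin{align}
\label{twopoint}
1-\TV(P^{\otimes2m},Q^{\otimes2m})=\Psi_m\Bigl(\frac{1+r}{2r},\frac{1-r}{2r}\Bigr)=\beta_{2m}(r).
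\end{align}
\end{lemma}
\begin{proof}
The left side of \eqref{fourier} equals $\int e^{-|h_1+\dots+h_n|}\dif\lambda^{\otimes n}$, and $e^{-|y|}=\Ex e^{iCy}$. This proves \eqref{fourier}.

For fixed $h_1\neq h_2$, the variable $C(h_1-h_2)$ modulo $2\pi$ has the wrapped Cauchy density $\frac{\sqrt{1-S^2}}{2\pi(1-S\cos y)}$. The substitution
\begin{align}
\label{subst}
\cos y=\frac{S+\cos u}{1+S\cos u},\qquad \dif u=\frac{\sqrt{1-S^2}}{1-S\cos y}\,\dif y
\end{align}
shows that $\cos(C(h_1-h_2))$ has the same law as $\frac{S+\cos U}{1+S\cos U}$. This also holds for $h_1=h_2$. The latter variable is nonincreasing in $U$, so every event $\mathcal E$ of probability $\alpha$ satisfies
\begin{align}
\Ex[\cos(C(h_1-h_2));\mathcal E]\leq\Ex\Bigl[\frac{S+\cos U}{1+S\cos U};\,U\leq\alpha\pi\Bigr].\nonumber
\end{align}
Take $\mathcal E=\{|\phi(C)|^2>z\}$ and integrate, using $|\phi(t)|^2=\iint\cos(t(h_1-h_2))$. We obtain $\Ex(|\phi(C)|^2-z)_+\leq\Ex(F(\cos U)-z)_+$ for all $z\geq0$. Since $y_+^m$ is a positive mixture of the functions $(y-z)_+$, it follows that $\|\phi\|_{2m}^{2m}\leq\Ex F(\cos U)_+^m\leq\Psi_m(A,B)$.

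For the two-point pair, $\phi$ is real and $\phi(t)^2=\frac{1-r}2(1+\cos2th_0)$ with $\sech2h_0=\frac{1-r}{1+r}$. By \eqref{subst}, $\phi(C)^2$ has the law of $1-\frac{2r}{1+r+(1-r)\cos U}$. This gives the first equality in \eqref{twopoint}. The TV distance is attained by the event that more than $m$ observations fall on the first point. If that point has mass $\frac{1+x}2$, the probability of this event has derivative in $x$ proportional to $(1+x)(1-x^2)^{m-1}$. Integrating over $[-\sqrt r,\sqrt r]$ gives the second equality.
\end{proof}

The next lemma concerns two families of lines. It is proved in Appendix~\ref{app:ends}.
\begin{lemma}\label{lem:ends}
\leavevmode
\begin{enumerate}[(i)]
\item Let $0<r<1$, $A=\frac{1+r}{2r}$ and $0\leq B\leq A-1$. Then $\Psi_m(A,B)\leq\max\{(\frac{1-r}{1+r})^m,\beta_{2m}(r)\}$.
\item Let $0<r<1/2$, $w=1-r$ and $\eta_1=r/w$. The function
\begin{align}
\Gamma(x):=\frac1{1-w^2(1-x^2)}\nonumber
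\end{align}
is concave on $[-\eta_1,0]$. For $0\leq\eta\leq\eta_1$, its tangent $L_\eta(x)=A+Bx$ at $-\eta$ satisfies $0\leq B\leq A-1$ and $\Psi_m(A,B)\leq M_{2m}(r)$.
\end{enumerate}
\end{lemma}

The first family suffices when $P$ and $Q$ are far apart.
\begin{lemma}\label{lem:far}
For every $m\geq1$,
\begin{align}
\label{flat}
\|\phi\|_{2m}^{2m}\leq\max\Bigl\{\Bigl(\frac{1-\Delta}{1+\Delta}\Bigr)^m,\beta_{2m}(\Delta)\Bigr\}.
\end{align}
If $\Delta\geq1/2$, then $\|\phi\|_{2m}^{2m}\leq\beta_{2m}(\Delta)$ for $m\geq2$, and $1-\TV(P^{\otimes2},Q^{\otimes2})\leq\beta_2(\Delta)$.
\end{lemma}
\begin{proof}
We may assume $\Delta<1$, since otherwise $\phi=0$. The function $\vartheta:=\frac{p-q}{p+q}$ has means $\Delta$ and $-\Delta$ under $P$ and $Q$, and its two second moments add up to $2\Delta$. Thus $V:=(\vartheta_1-\vartheta_2)/(2\Delta)$ satisfies $\int V\Theta\,\dif\Pi=1$ and
\begin{align}
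\int V^2\dif\Pi=\frac{1+\Delta}{2\Delta},\qquad\int V^2S\,\dif\Pi\leq\int V^2\,\frac{p_1p_2+q_1q_2}2\,\dif\mu^{\otimes2}=\frac{1-\Delta}{2\Delta}.\nonumber
\end{align}
Now \eqref{flat} follows from \eqref{var}, Lemma~\ref{lem:fourier} and Lemma~\ref{lem:ends}(i).

Let $y:=\sqrt\Delta\geq1/\sqrt2$. We have $\beta_4(\Delta)=(1-y)^2(2+y)/2$. The inequality $\beta_4(\Delta)\geq(\frac{1-\Delta}{1+\Delta})^2$ reduces to $y^4+2y^3+2y^2+2y\geq3$, which holds for $y\geq0.7$. By \eqref{twopoint}, $\beta_{2m}(\Delta)^{1/m}$ is the $L^m$ norm of a fixed variable, so it is nondecreasing in $m$. This settles $m\geq2$.

For two observations, take independent coordinates with law $(P+Q)/2$. Then
\begin{align}
\TV(P^{\otimes2},Q^{\otimes2})=\Ex|\vartheta_1+\vartheta_2|=\Ex\max(|\vartheta_1|,|\vartheta_2|)+\int_0^1\bigl(\Ex[\operatorname{sgn}\vartheta;|\vartheta|>x]\bigr)^2\dif x\geq\alpha+\gamma,\nonumber
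\end{align}
where $\alpha:=\Ex|\vartheta|$ and $\gamma:=\frac12\Ex\bigl||\vartheta_1|-|\vartheta_2|\bigr|$. Since $|\vartheta|\leq1$, we have $\alpha\geq\Delta\geq1/2$ and $\gamma\geq\operatorname{Var}|\vartheta|$. Hence $(\alpha+\gamma)^2\geq\alpha^2+\gamma\geq\Delta$. As $\beta_2(\Delta)=1-\sqrt\Delta$, the claim follows.
\end{proof}

The following lemma is the main step.
\begin{lemma}\label{lem:near}
Let $w:=\sup_{c\in\Reals}\int\sech(h-c)\,\dif\lambda$. If $w>1/2$, then $\|\phi\|_{2m}^{2m}\leq M_{2m}(1-w)$ for every $m\geq1$.
\end{lemma}
\begin{proof}
Note that $w\leq b<1$. We use the notation of Lemma~\ref{lem:ends}(ii). By that lemma and Lemma~\ref{lem:fourier}, it suffices to find $\eta\in[0,\eta_1]$ with $g\leq L_\eta$ on $(-1,1)$.

The integral defining $w$ is smooth in $c$ and vanishes at infinity, so it has a maximizer $c$. Put $s:=\sech(h-c)$ and $\theta:=\tanh(h-c)$. Then
\begin{align}
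\int s\,\dif\lambda=w,\qquad\int\theta s\,\dif\lambda=0,\qquad S=\frac{s_1s_2}{1-\theta_1\theta_2}.\nonumber
\end{align}
Let $u:=\int\theta^2\dif\lambda$, $v:=\int s^2\dif\lambda$ and $\xi:=u/v$, so that $b=u+v$. If $u=0$, then $F=w^2$ and $g=L_0$. Assume $u>0$. The Cauchy--Schwarz inequality gives $w^2\leq bv$ and $b^2\leq\int\sech h\,\dif\lambda\int\cosh h\,\dif\lambda\leq w$. Therefore $1+\xi=b/v\leq b^2/w^2\leq1/w$, that is, $\xi\leq\eta_1<1$.

\emph{Step 1: $g\leq L_\xi$ on $[-\xi,1)$.} Let $\delta:=1-\theta_1\theta_2-s_1s_2\geq0$, and put
\begin{align}
E:=\iint\delta=b^2-w^2-\Bigl(\int\theta\,\dif\lambda\Bigr)^2,\qquad D:=\iint\delta s_1s_2=w^2-v^2>0.\nonumber
\end{align}
Since $\theta$ and $s$ are orthogonal in $L^2(\lambda)$, Bessel's inequality gives $(\int\theta\,\dif\lambda)^2/u+w^2/v\leq b$. Hence
\begin{align}
E\geq E_*:=bv-(1-\xi)w^2\geq\xi w^2>0.\nonumber
\end{align}
Write $y:=x+\xi\geq0$ and $H:=1-\theta_1\theta_2+xs_1s_2>0$. Direct expansion gives
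\begin{align}
F(x)=b^2-(1-x)\iint\frac\delta H,\qquad\iint\delta H=2E-(b^2-w^2-u^2)+xD=2E-E_*+yD.\nonumber
\end{align}
We apply $1/H\geq2\gamma-\gamma^2H$ with $\gamma=E_*/(E_*+yD)\in(0,1]$. The coefficient of $E$ in the resulting bound is $2\gamma(1-\gamma)\geq0$, so $E$ may be replaced by $E_*$. This yields $\iint\delta/H\geq E_*^2/(E_*+yD)$, and thus
\begin{align}
\label{moebius}
F(x)\leq b^2-\frac{(1+\xi-y)E_*^2}{E_*+yD}=F_*+\frac{N_*y}{1+yD/E_*},
\end{align}
where
\begin{align}
F_*:=b^2-(1+\xi)E_*=w^2(1-\xi^2),\qquad N_*:=E_*+(1+\xi)D=2w^2\xi.\nonumber
\end{align}
These are the value and the slope of $w^2(1-x^2)=1-1/\Gamma(x)$ at $-\xi$. Consequently
\begin{align}
\label{tangent}
1-\frac1{L_\xi(x)}=F_*+\frac{N_*y}{1+yN_*/(1-F_*)}.
\end{align}
Let $y\to\infty$ in the identity between rational functions in \eqref{moebius}, and use the Cauchy--Schwarz inequality. We get
\begin{align}
F_*+\frac{N_*E_*}D=b^2+\frac{E_*^2}D\leq b^2+\frac{E^2}D\leq b^2+\iint\frac\delta{s_1s_2}=\iint\frac1S=\Pi(S>0)\leq1.\nonumber
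\end{align}
So $D/E_*\geq N_*/(1-F_*)$, and comparing \eqref{moebius} with \eqref{tangent} completes Step 1.

\emph{Step 2: choice of $\eta$.} Let $\ell\geq g$ be a supporting line of $g$ at $-\xi$. Its slope is nonnegative. By Step 1 and the concavity of $\Gamma$,
\begin{align}
\ell(-\xi)\leq\Gamma(-\xi)=L_\xi(-\xi)\leq L_\eta(-\xi)\qquad\text{for all }\eta\in[0,\eta_1].\nonumber
\end{align}
The slope of $L_\eta$ increases continuously from $0$ as $\eta$ increases. If some $L_\eta$ is parallel to $\ell$, then $g\leq\ell\leq L_\eta$. Otherwise $\ell$ is steeper than $L_{\eta_1}$. In that case $g\leq\ell\leq L_{\eta_1}$ on $(-1,-\xi]$, and $g\leq L_\xi\leq L_{\eta_1}$ on $[-\xi,1)$.
\end{proof}

The last lemma is needed only for (c). Li and Prokhorov~\cite{LP24} state a more general bound for the expected positive part of a sum. We do not rely on it, and prove the case we need in Appendix~\ref{app:sum}.
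\begin{lemma}\label{lem:sum}
Let $Y_1,\dots,Y_n$ be independent copies of a variable $Y$ with $\Ex Y=\Ex Y^2=\rho$. If $(n-1)\rho\leq1/40$, then $\Ex(1-2\sum_iY_i)_+\leq(1-\rho)^n$.
\end{lemma}

\subsection{Proof of Theorem~\ref{th}}
\begin{proof}
The three-point pair has $\TV(P^{\otimes n},Q^{\otimes n})=1-(1-\rho)^n$, and the value for the two-point pair is given by \eqref{twopoint}. Since $d_n^*\leq d_{n+1}^*$, all the upper bounds follow.

The function $\beta_n(y^2)-(1-y^2)^n$ vanishes at $y=0$ and $y=1$. Its derivative has the sign of $2ny(1-y^2)^{n/2}-c_n$ for a constant $c_n>0$. As $y(1-y^2)^{n/2}$ is unimodal and vanishes at both ends, this sign is successively $-,+,-$. Hence $\rho_n$ exists and is unique, and $\beta_n(r)<(1-r)^n$ exactly for $0<r<\rho_n$.

It remains to prove the lower bounds. Let $(P,Q)\in\mathcal P[m_P,\sigma_P;m_Q,\sigma_Q]$ and $0<\alpha<1$. The mixture $\alpha P+(1-\alpha)Q$ has variance $\alpha\sigma_P^2+(1-\alpha)\sigma_Q^2+\alpha(1-\alpha)a^2$. As in the Hammersley--Chapman--Robbins bound, the Cauchy--Schwarz inequality gives
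\begin{align}
\label{hcr}
1-\int\frac{pq\,\dif\mu}{\alpha p+(1-\alpha)q}=\int\frac{\alpha(1-\alpha)(p-q)^2}{\alpha p+(1-\alpha)q}\dif\mu\geq\frac{\alpha(1-\alpha)a^2}{\alpha\sigma_P^2+(1-\alpha)\sigma_Q^2+\alpha(1-\alpha)a^2}.
\end{align}
For $\alpha=1/2$ this reads $\Delta\geq\bar\rho$. Item (d) now follows from \eqref{fourier} and \eqref{flat}.

Let $\sigma_P=\sigma_Q$, so that $\Delta\geq\bar\rho=\rho$, and let $n$ be even. If $\Delta\geq1/2$, Lemma~\ref{lem:far} gives $1-\TV(P^{\otimes n},Q^{\otimes n})\leq\beta_n(\Delta)\leq M_n(\rho)$. If $\Delta<1/2$, then $\kappa<1$, and \eqref{hcr} with $\alpha=e^{-c}/(2\cosh c)$ gives
\begin{align}
\int\sech(h-c)\,\dif\lambda=\frac1{\cosh c}\int\frac{pq\,\dif\mu}{\alpha p+(1-\alpha)q}\leq\frac{\cosh c}{\cosh^2c+\kappa^2}\leq\frac1{1+\kappa^2}=1-\rho.\nonumber
\end{align}
At $c=0$ the left side equals $1-\Delta$. Hence $1/2<w\leq1-\rho$, and Lemma~\ref{lem:near} gives $\|\phi\|_n^n\leq M_n(1-w)\leq M_n(\rho)$. This proves Item (a).

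In both cases we have shown $\|\phi\|_n^n\leq M_n(\rho)$ for even $n\geq4$. Item (b) therefore follows from \eqref{fourier} and $\|\phi\|_n\leq\|\phi\|_{n+1}$.

For Item (c), use the points \eqref{three} to define $Y(x):=\frac{x-x_1}{x_2-x_1}$ and $\tilde Y(x):=\frac{x-x_1}{x_3-x_1}$. The first two moments of $Y$ under $P$, and of $\tilde Y$ under $Q$, all equal $\rho$. With $\alpha=\sigma_P/(\sigma_P+\sigma_Q)$ we have $\alpha Y+(1-\alpha)\tilde Y=0$, so that
\begin{align}
1\leq\alpha\Bigl(1-2\sum_iY_i\Bigr)_++(1-\alpha)\Bigl(1-2\sum_i\tilde Y_i\Bigr)_+\qquad\text{on }\Reals^n.\nonumber
\end{align}
Integrating against $\min(p^{\otimes n},q^{\otimes n})$ and applying Lemma~\ref{lem:sum} to each term gives $1-\TV(P^{\otimes n},Q^{\otimes n})\leq(1-\rho)^n$.
\end{proof}

\appendices
\section{Proof of Lemma~\ref{lem:ends}}\label{app:ends}
\begin{proof}
We show that along each family the derivative of $\Psi_m$ is first nonpositive and then nonnegative, where either range may be empty. The maximum is then at an endpoint. The tool is a Riccati equation, as in the study of ratios of Bessel functions~\cite{SS84}.

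Consider a smooth curve $(A(\eta),B(\eta))$, $0\leq\eta\leq\eta_1$, with $A(0)>1$, $B(0)=0$ and $0<B<A-1$ on $(0,\eta_1)$. Primes denote derivatives in $\eta$. Put
\begin{align}
\zeta:=\frac{A^2-B^2-A}B>1,\quad T:=\frac{BB'-AA'}{AB'-BA'},\quad\omega:=\frac{-\zeta'}{\zeta^2-1},\quad K:=\frac{T'/\omega+T(\zeta+T)}{1-T^2}.\nonumber
\end{align}
For both families we check below that $AB'-BA'>0$, $\omega>0$ and $|T|<1$ on $(0,\eta_1)$, and that $T\to0$ as $\eta\downarrow0$.

Let $k:=m-1$, $I_l:=\int_0^\pi(\zeta+\cos y)^k\cos^ly\,\dif y$ and $R:=I_1/I_0$. Under the substitution \eqref{subst} with $S=B/A$,
\begin{align}
A+B\cos u=\frac{A^2-B^2}{A-B\cos y},\qquad1-\frac1{A+B\cos u}=\frac{B(\zeta+\cos y)}{A^2-B^2}.\nonumber
\end{align}
Differentiating $\Psi_m$ and then substituting shows that $\Psi_m'$ is a positive multiple of
\begin{align}
\int_0^\pi(\zeta+\cos y)^k\bigl[(A-B\cos y)A'+(A\cos y-B)B'\bigr]\dif y=(AB'-BA')\,I_0\,(R-T).\nonumber
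\end{align}
So $\Psi_m'$ has the sign of $R-T$. For $k=0$ this is the sign of $-T$.

Let $k\geq1$. We have $\zeta\,\partial_\zeta I_0+\partial_\zeta I_1=kI_0$, and integration by parts gives $\partial_\zeta I_0+\zeta\,\partial_\zeta I_1=(k+1)I_1$. Hence $(\zeta^2-1)\partial_\zeta R=(k+1)R^2+\zeta R-k$, and
\begin{align}
(R-T)'+\omega\bigl(\zeta+(k+1)(R+T)\bigr)(R-T)=\omega(1-T^2)(k-K).\nonumber
\end{align}
Let $J>0$ be an integrating factor, so that $(J(R-T))'$ has the sign of $k-K$. As $\eta\downarrow0$, we have $\zeta\to\infty$ and $R,T\to0$. The coefficient of $R-T$ is then positive, so $J$ stays bounded and $J(R-T)\to0$. It therefore suffices to show that $\{\eta:K>k\}$ is an initial interval, possibly empty.

\begin{enumerate}[(i)]
\item Here $A$ is constant and $B=\eta\in[0,A-1]$. Then $AB'-BA'=A$, $T=B/A$, $\zeta'=-(A(A-1)+B^2)/B^2$ and $\zeta^2-1=(A^2-B^2)((A-1)^2-B^2)/B^2$. This gives
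\begin{align}
K=A-1+A\,\frac{(A-1)^2-B^2}{A(A-1)+B^2},\nonumber
\end{align}
which is decreasing. For $k=0$, we have $-T<0$ throughout. By \eqref{twopoint}, the endpoint values of $\Psi_m$ are $(\frac{1-r}{1+r})^m$ and $\beta_{2m}(r)$.

\item We have $\frac{\dif^2\Gamma}{\dif x^2}=2w^2(3w^2x^2-1+w^2)\Gamma^3<0$ on $[-\eta_1,0]$, because $3r^2<2r-r^2$. With $G:=\Gamma(-\eta)$, the tangent has
\begin{align}
B=2w^2\eta G^2,\qquad A=G+\eta B,\qquad G'=-B,\qquad A'=\eta B',\qquad B'>0.\nonumber
\end{align}
At $\eta=0$ we get $\Psi_m=w^{2m}$. At $\eta=\eta_1$ we get $(A,B)=(\frac{1+r}{2r},\frac{1-r}{2r})$, so $\Psi_m=\beta_{2m}(r)$. Since $(A-B)'=(\eta-1)B'<0$, we have $A-B>1$ for $\eta<\eta_1$. Also $AB'-BA'=GB'>0$.

Put $z:=2G-2>0$, $v:=\eta B/G$ and $j:=2\eta B$. From $(1-\eta^2)B=2\eta G(G-1)$ we obtain
\begin{align}
\eta^2z=(1-\eta^2)v,\quad j=v(z+2)=-\eta z',\quad T=\eta(z-1),\quad\zeta=\frac{1+\eta^2-\eta^2z^2}{2\eta}.\nonumber
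\end{align}
The inequality $\zeta>1$ gives $\eta z<1-\eta$, so $|T|<1$. The variable $v=2w^2\eta^2/(1-w^2+w^2\eta^2)$ increases from $0$ to $r$. Since $2-v=2(1-w^2)G$,
\begin{align}
\label{j}
1-j=\frac{(r-v)(2-r-v)}{1-w^2},
\end{align}
so $j$ increases from $0$ to $1$. The relations above yield
\begin{align}
T'&=z-1-j,&\zeta+T&=\frac{1-T^2}{2\eta},\nonumber\\
-\zeta'&=\frac{(1-\eta^2)(1+j)(1-2v)}{2\eta^2},&\zeta^2-1&=\frac{(1-T^2)(1-\eta^2)(1-j)}{4\eta^2}.\nonumber
\end{align}
Thus $\omega>0$ and
\begin{align}
2K=z-1+\frac{1-j}{(1+j)(1-2v)}\,(z-1-j).\nonumber
\end{align}
The fraction is positive and decreasing by \eqref{j}, since $(r-v)/(1-2v)$ decreases in $v$ for $r<1/2$. Both $z$ and $z-1-j$ decrease. Hence $K$ decreases as long as $z-1-j\geq0$, and afterwards $2K\leq z-1<j<1$. So $\{K>k\}$ is an initial interval for every $k\geq1$. For $k=0$, the function $-T=\eta(1-z)$ can change sign only from negative to positive.\qedhere
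\end{enumerate}
\end{proof}

\section{Proof of Lemma~\ref{lem:sum}}\label{app:sum}
\begin{proof}
For $n=1$, use $(1-2Y)_+\leq(1-Y)^2$. Let $n\geq2$ and $\tau:=(n-1)\rho$. Put $J:=\mathbf 1\{Y>1/2\}$ and $N:=(-Y-1/2)_+$, and let $Z$ be the point of $[-1/2,1/2]$ nearest to $Y-J$. Then $Y\geq J+Z-N$. With $W:=\sum_iZ_i$, the inequality $(2|W|-1)_+\leq\frac{27}{16}W^4$ gives
\begin{align}
\label{split}
\Bigl(1-2\sum_iY_i\Bigr)_+\leq(1-2W)\prod_i(1-J_i)+\frac{27}{16}W^4+2\sum_iN_i.
\end{align}
Let $\delta:=\Ex(Y-J)^2\leq\rho$, $\nu:=\Ex N\leq\rho/2$ and $\epsilon:=\delta+2\nu\leq2\rho$.

Write $\alpha:=\Ex(1-J)$ and $\gamma:=\Ex[Z(1-J)]$. The identity $(1-Y)^2=(1-2Z)(1-J)+(Y-J)^2+2N$ shows that $\alpha-2\gamma=1-\rho-\epsilon$. By convexity of $x^n$, the first term on the right of \eqref{split} has mean
\begin{align}
\alpha^n-2n\alpha^{n-1}\gamma\leq(1-\rho-\epsilon)^n\leq(1-\rho)^n-n\epsilon(1-3\tau)\leq(1-\rho)^n-0.925\,n\epsilon.\nonumber
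\end{align}

On each of the four intervals cut out by $-\frac12$, $\frac12$ and $\frac32$, one checks that $Z^2+N\leq(Y-J)^2$ and $|Z-Y+Y^2|\leq3|Y||Y-J|$. Since $\Ex Y=\Ex Y^2$, it follows that $\Ex Z^2\leq\delta-\nu$ and $(\Ex Z)^2\leq9\rho\delta\leq9\rho^2$. Expanding $W^4$ and using $|Z|\leq1/2$, we get
\begin{align}
\frac1n\Ex W^4\leq\frac{\delta-\nu}4+(9\tau+54\tau^2+81\tau^3)\delta\leq0.511\,\delta-\frac\nu4.\nonumber
\end{align}
The last two terms of \eqref{split} therefore have total mean at most $n(0.87\,\delta+1.58\,\nu)\leq0.925\,n\epsilon$. Adding the two estimates proves the lemma.
\end{proof}

\end{document}
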